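# Self-supervised Reconstruction of Self-similar Fields: Cascaded Sparse Attention and Its Sampling Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised methods such as FieldFormer reconstruct a physical field by comparing cubes cut from its own sparse observations. This paper asks how many observations self-similarity saves. A bounded field on a periodic dyadic grid with $n$ sites is measured, with bounded noise, at $m\le n$ uniformly random sites. Its self-similarity is described by a nonincreasing profile $R\le\sqrt n$: the cubes of volume $L$ are quantized with $n/R(L)$ codewords. Let $V_{\rm stat}$ be the largest volume $V$ with $R(V)\ge V$. Let $V_{\rm alg}$ be the largest $V$ with $LR(L)\ge V^2$ for all $L\ge V$. Up to polylogarithmic factors and the quantization error, we show that the minimax mean squared error is $\min\{1,n/(mV_{\rm stat})\}$ for every profile. A training-free cascade of sparsemax attention layers attains $n/(mV_{\rm alg})$ in polynomial time, for all fields and profiles at once. For every profile bounded by $n^{1/4}$, polynomial estimators of polylogarithmic degree cannot improve on this second rate by more than polylogarithmic factors.

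## I. Introduction

Radio maps and ocean sound speed fields must be reconstructed from measurements that cover a small part of their domain. Trained priors help, but representative training data are often unavailable. FieldFormer [1] therefore extracts its prior from the observations. It cuts the observed tensor into cubes, computes a sparse attention map between them, and lets this map set the complexity of the reconstruction.

Two premises underlie this design. A field whose cubes resemble each other should need few samples, and the resemblance should be detectable from those same samples. The guarantee in [1] addresses neither premise. It counts model parameters, and it applies to a global minimizer of a nonconvex problem.

The two premises also pull in opposite directions. Large cubes can be compared despite missing entries, but they have few look-alikes. Small cubes have many look-alikes, but two of them may share no observed position. This raises a question: *given the self-similarity of a field at every scale, how many samples are needed to reconstruct it without training, and can attention achieve that number?*

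**Contributions.** We study this question for bounded fields on periodic dyadic grids under uniform random sampling. Self-similarity is measured by a profile $R\le\sqrt n$, where $R(L)$ is the number of look-alikes per cube of volume $L$. The rates below are up to polylogarithmic factors, and they measure the error in excess of a polylogarithmic multiple of the quantization error.

1. A polynomial-time cascade of attention layers achieves the rate $n/(mV_{\rm alg})$ without knowing the profile (Theorem 1). It needs no rank, smoothness or separation assumption. The main step is a potential argument which shows that matching errors grow only polynomially with the depth.
2. With unlimited computation, the optimal rate is $n/(mV_{\rm stat})$ for every profile (Theorem 2).
3. For every profile bounded by $n^{1/4}$, polynomial estimators of polylogarithmic degree cannot beat the rate of the cascade (Theorem 3). This is a lower bound in the low-degree model, not for all polynomial-time algorithms.

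**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. For a function $f$ on the grid, $\|f\|_p$ is the $\ell_p$ norm of $x\mapsto|f(x)|$, and $\|f\|^2=\|f\|_2^2/n$. Positive constants $C,c$, and those implicit in $\asymp$, depend only on the grid dimension $D$.

## II. Problem Statement and Prior Art

### A. Problem Setup

Let $G=(\mathbb Z/2^J\mathbb Z)^D$ and $n=2^{JD}$. A field is a map $X$ from $G$ to the unit ball of $\mathbb R^d$. We observe $m$ independent, identically distributed pairs $(\omega_i,y_i)$ with

$$\omega_i\ \text{uniform on }G,\qquad |y_i|\le1,\qquad \mathbb E[y_i\mid\omega_i]=X(\omega_i).\tag{1}$$

Throughout, $J+4\le m\le n$. The risk of an estimate $\hat X$ is $\mathbb E\|\hat X-X\|^2$. The case $D=3$, $d=1$ describes a sound speed field. The case $D=2$ with $d$ frequency bins describes a radio map sampled along fibers. None of our error bounds depends on $d$.

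### B. Prior Art and Challenges Ahead

**Patch-based methods:** Averaging over similar patches is the principle of nonlocal means [2]. Alternating between patch matching and reconstruction is an established approach to sparsely sampled images [3]. The risk bounds for nonlocal means in [4] concern fully observed images. The inpainting guarantee in [5] takes the patch groups as given and assumes that they form incoherent low-rank matrices. Here the groups must be found from the incomplete data.

**Nearest neighbors with missing data:** The method of [6] compares two rows on their common observations. Two cubes of volume $L$ have about $(m/n)^2L$ of these, so a direct comparison needs $m/n\gtrsim L^{-1/2}$. Comparisons along longer paths go below this rate under a low-rank assumption [7], which self-similar fields need not satisfy.

**Borrowed tools:** Sparsemax is due to [8]. Its doubly stochastic form appears in [9], and doubly stochastic attention appears in [10]. Our variance identity is the one behind Lloyd's algorithm [11]. The idea that early merges supply evidence for later ones is familiar from state merging in automata learning [12]. The pointer structure in Theorem 2 is a lossy relative of block trees, whose size is tied to substring counts in [13]. Theorem 3 uses the cumulant bound of Schramm and Wein [14], together with conditioning on latent labels as in Even, Giraud and Verzelen [15].

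## III. Proposed Approach

### A. Preliminaries

**Cubes:** Let $\mathcal L=\{2^{jD}:0\le j\le J\}$. For $L\in\mathcal L$, put $Q_L=\{0,\dots,L^{1/D}-1\}^D$. The cube at $x$ is $p_x=(X(x+u))_{u\in Q_L}$. Let $P_L(X)$ be the matrix whose $n$ rows are these cubes. For matrices of this shape, write $\|Z\|_{(L)}^2=\|Z\|_{\rm F}^2/(nL)$. Then $\|P_L(X)\|_{(L)}=\|X\|$.

**Batches:** A batch of $m_0$ samples defines the zero-filled field

$$Y(x)=\frac1\rho\sum_{i:\,\omega_i=x}y_i,\qquad \rho=\frac{m_0}{n}.$$

By (1), $\mathbb EY=X$, and for fixed real weights $a(x)$,

$$\mathbb E\Big|\sum_xa(x)(Y-X)(x)\Big|^2\le\frac1\rho\sum_xa(x)^2.\tag{2}$$

**Doubly stochastic sparsemax:** Let $\mathcal D$ be the set of nonnegative $n\times n$ matrices with unit row and column sums. Let $\Pi$ be the Euclidean projection onto $\mathcal D$. Without the column constraints, $\Pi$ would be the row-wise sparsemax used in [1]. Put $e(S)=\|S\|_{\rm F}^2/n$. Then

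$$\Pi(H/\lambda)=\arg\min_{S\in\mathcal D}\Big\{\lambda e(S)-\frac2n\langle S,H\rangle\Big\}.\tag{3}$$

By (2), the penalty $e(S)$ controls the variance of the attention output.

### B. Cascaded Sparse Attention

The first layer compares raw cubes that are large enough to overlap in their observations. Each later layer halves the side of the cubes. Its queries are averages over the look-alikes found so far, so they are more densely observed than raw cubes.

**Algorithm 1.** Split the samples into $J+4$ batches of size $m_0=\lfloor m/(J+4)\rfloor$. Reserve one for validation, and put $\ell=3\log_2n$. For each $V\in\mathcal L$ with $V^2\le n$, do the following.

1. Let $L_t=V^2/2^{D(t-1)}$ for $t=1,\dots,T$, where $L_T=V$. Put $L_{T+1}=1$, $\lambda_t=\ell V/(\rho L_t)$ and $W_1=I$.
2. For $t=1,\dots,T$:
   - With two batches $Y,Y'$ not yet used in this run, form $H_t=W_tP_{L_t}(Y)P_{L_t}(Y')^{\rm T}/L_t$.
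   - Clip the entries of $H_t$ to $[-5,5]$, and set $S_t=\Pi(H_t/\lambda_t)$.
   - Tile $Q_{L_t}$ by translates $v+Q_{L_{t+1}}$, and draw one of the offsets $v$ uniformly. Set $W_{t+1}(x+v,x'+v)=S_t(x,x')$.
3. With one more batch $Y$, compute $W_{T+1}Y$ and project each value onto the unit ball. Call the result $\hat X_V$.

Return the candidate $\hat X_V$ with the smallest squared loss on the validation batch.

*Remark 1:* The algorithm solves $O(\log^2n)$ convex quadratic programs in $n^2$ variables, so it runs in polynomial time. It keeps the cube tokens and the sparsemax of [1]. It uses neither learned embeddings nor a Tucker decoder, and our guarantees concern Algorithm 1 only.

## IV. Recoverability Analysis

*Definition 1 (Self-similarity Profile):* The error of quantizing the cubes of volume $L$ with a codebook $\mathcal C$ of at most $M$ codewords is

$$\Delta_L(X;M)=\min_{\#\mathcal C\le M}\ \frac1{nL}\sum_{x\in G}\min_{p\in\mathcal C}|p_x-p|^2.$$

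A *profile* is a nonincreasing function $R:\mathcal L\to[1,\sqrt n]$ with $R(n)=1$. The distortion of $X$ under $R$ is

$$A_R(X)=\max_{L\in\mathcal L}\Delta_L\big(X;\,n/R(L)\big).$$

Scales with $R(L)=1$ impose no condition. Look-alikes may be adjacent or far apart.

*Definition 2 (Critical Volumes):*

$$\begin{aligned}V_{\rm stat}&=\max\{V\in\mathcal L:R(V)\ge V\},\\ V_{\rm alg}&=\max\{V\in\mathcal L:LR(L)\ge V^2\text{ for all }L\in\mathcal L,\ L\ge V\}.\end{aligned}$$

Taking $L=V$ shows that $V_{\rm alg}\le V_{\rm stat}\le\sqrt n$. Every $V\in\mathcal L$ with $V^2\le V_{\rm stat}$ satisfies the second condition, so $V_{\rm alg}\ge c\sqrt{V_{\rm stat}}$.

We first analyze one layer. Fix $L$ and $W\in\mathcal D$. Put $P=P_L(X)$, and let $z_x$ be the rows of $WP$, which are the noiseless queries. Define the *spread* and the *matching cost* of $S\in\mathcal D$ by

$$\sigma_L(S)=\|P\|_{(L)}^2-\|SP\|_{(L)}^2,\qquad \Phi(S)=\frac1{nL}\sum_{x,x'}S(x,x')\,|z_x-p_{x'}|^2.$$

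*Lemma 1:* If $\|H\|_{\max}\le5$ and $0<\lambda\le n$, then $\|\Pi(H/\lambda)\|_{\max}\le22/\lambda$.

*Proof:* See Appendix A. ∎

*Lemma 2:* Every $S\in\mathcal D$ satisfies $\sigma_L(S)\ge0$ and

$$\Phi(S)=\|SP-WP\|_{(L)}^2+\sigma_L(S).\tag{4}$$

For every $M\ge1$, there is $S^\circ\in\mathcal D$ with $e(S^\circ)\le M/n$ and

$$\sqrt{\Phi(S^\circ)}\le\sqrt{\sigma_L(W)}+\sqrt{2\Delta_L(X;M)}.\tag{5}$$

*Proof:* See Appendix B. ∎

*Lemma 3:* Suppose that $\eta=\ell/(\rho V)\le2^{-D}/210$. Let $V\le L\le V^2\le n$, $\lambda=\eta V^2/L$ and $\|W\|_{\max}\le22\cdot2^D/\lambda$. Suppose that $\Delta_L(X;nL/V^2)\le A$, and put $\alpha=\sqrt{A+\eta}$. Then the output $S$ of one layer with input $W$ satisfies

$$\begin{aligned}\mathbb E[\Phi(S)+\lambda e(S)]\le{}&\sigma_L(W)+2^{-D}\lambda e(W)\\&+C\alpha\Big(\sqrt{\sigma_L(W)}+\sqrt{\mathbb E\Phi(S)}\Big)+C\alpha^2.\end{aligned}\tag{6}$$

*Proof:* See Appendix C. ∎

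The coefficient of $\sigma_L(W)$ in (6) is exactly one. By (4), any movement of the queries is therefore charged to the spread, and the charges telescope. A direct use of the triangle inequality would lose a constant factor per layer, and hence a power of $V$ overall.

*Lemma 4:* Among $K$ fixed fields $X_1,\dots,X_K$, let $\hat X$ minimize the squared loss on $m_0$ samples from (1). Then

$$\mathbb E\|\hat X-X\|^2\le3\min_j\|X_j-X\|^2+C\log(2K)/m_0.$$

*Proof:* See Appendix D. ∎

We can now state the main result.

**Theorem 1 (Recoverability):** Under (1), for every field $X$ and every profile $R$, the output of Algorithm 1 satisfies

$$\mathbb E\|\hat X-X\|^2\le C(\log n)^3A_R(X)+C(\log n)^5\frac{n}{mV_{\rm alg}}.$$

*Proof:* See Appendix E. ∎

The algorithm does not use $R$, so the bound holds for the profile that suits the field best. The next two theorems examine its last term, for any guarantee of the form "risk $\le\Lambda A_R(X)+\text{remainder}$".

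*Definition 3 (Hard Distribution):* Let $\Lambda\ge1$. A distribution on scalar fields is *$(\Lambda,\varepsilon)$-hard* for a class of estimators if two conditions hold. Every field in its support has $\Lambda A_R(X)\le\varepsilon$. With observations $y_i\in\{\pm1\}$ obeying (1), every estimator in the class has average risk at least $2\varepsilon$.

Such a distribution forces a remainder of at least $\varepsilon$.

**Theorem 2 (Statistical Limit):** Let $R$ be any profile.

(a) There is an estimator, not claimed to be efficient, such that under (1), for every field,

$$\mathbb E\|\hat X-X\|^2\le C(\log n)^2\Big(A_R(X)+\frac n{mV_{\rm stat}}\Big).$$

(b) For $1\le\Lambda\le n^{1/(4D)}/(128D)$, some distribution is $(\Lambda,\varepsilon)$-hard for all estimators, with

$$\varepsilon\ge c\min\Big\{1,\frac n{\Lambda^DmV_{\rm stat}}\Big\}.$$

*Proof:* See Appendix F. ∎

An estimator has *degree $k$* if each $\hat X(x)$ is a polynomial of degree at most $k$ in $y_1,\dots,y_m$. Its coefficients may depend arbitrarily on $x$ and on the sampling locations.

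**Theorem 3 (Low-degree Limit):** Let $R$ be a profile with $R(1)V_{\rm alg}\le\sqrt n$, which holds whenever $R(1)\le n^{1/4}$. For $k\ge1$ and $1\le\Lambda\le n^{1/(4D)}/(128D)$, some distribution is $(\Lambda,\varepsilon)$-hard for all estimators of degree $k$, with

$$\varepsilon\ge c\min\Big\{1,\frac n{\Lambda^{2D}k^{14}\,mV_{\rm alg}}\Big\}.$$

*Proof:* See Appendix G. ∎

## V. Examples and Discussions

### A. Self-similarity at One Scale

Let $R(L)=R_*\in\mathcal L$ for $L\le L_*<n$, and $R(L)=1$ for larger $L$. Then

$$V_{\rm stat}=\min\{R_*,L_*\},\qquad V_{\rm alg}\asymp\min\{R_*,\sqrt{L_*}\}.$$

Take $R_*=L_*\le n^{1/4}$. Up to logarithms, a sampling fraction $1/L_*$ determines such a field, while low-degree estimators need $1/\sqrt{L_*}$. This delimits the observation in [1] that missing values do little harm to attention.

### B. Power-law Profiles

Let $R(L)=\max\{1,(L_*/L)^\theta\}$ with $\theta>0$, $L_*\in\mathcal L$ and $L_*^\theta\le n^{1/4}$. Then

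$$V_{\rm stat}\asymp L_*^{\theta/(1+\theta)},\qquad V_{\rm alg}\asymp L_*^{\min\{\theta/(1+\theta),\,1/2\}}.$$

There is a transition at $\theta=1$. For $\theta\le1$, the cascade is minimax optimal up to logarithms among all estimators. For $\theta>1$, a polynomial gap separates the statistical limit from the low-degree limit.

For comparison, matching raw cubes once calls for $(m/n)^2L\gtrsim1$, and averaging the matches calls for $(m/n)R(L)\gtrsim1$. Together these give the smaller exponent $\theta/(1+2\theta)$. This calculation motivates the cascade, but it is not a lower bound on depth.

### C. Smooth Fields

Suppose that $|X(x)-X(x')|\le(\operatorname{dist}(x,x')/2^J)^\nu$ in the periodic maximum distance, with $0<\nu\le1$. Let $V\in\mathcal L$ with $V\le\sqrt n$, and let $R(L)=V$ for all $L<n$. Rounding cube positions to a sublattice gives $A_R(X)\le(V/n)^{2\nu/D}$, and $V_{\rm alg}=V$. Theorem 1 then gives the classical rate $m^{-2\nu/(2\nu+D)}$ up to logarithms, provided that $m^{D/(2\nu+D)}\ge\sqrt n$.

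### D. The Price of Self-supervision

Suppose that training supplies an optimal codebook at the volume $V=V_{\rm stat}$. Tile the grid at a random offset, and fit the best codeword on each tile. A tile receives a binomial number $m'$ of samples, with $\mathbb E[1/(1+m')]\le n/(mV)$. Lemma 4, applied on each tile, bounds the risk by

$$3A_R(X)+\frac{Cn\log n}{mV_{\rm stat}}.$$

By Theorem 2, this rate is also attainable without training, up to logarithms. By Theorem 1, it is attainable efficiently without training when $V_{\rm alg}\asymp V_{\rm stat}$. Under the hypothesis of Theorem 3, untrained low-degree estimators need more samples by the factor $V_{\rm stat}/V_{\rm alg}$, up to logarithms.

## VI. Conclusion and Future Directions

Two volumes, read off the self-similarity profile, govern self-supervised reconstruction in model (1). The first sets the minimax rate. The second sets the rate of cascaded sparse attention, which matches a low-degree lower bound for all profiles bounded by $n^{1/4}$.

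Several questions remain open. We do not know the computational limit when $R(1)V_{\rm alg}>\sqrt n$, or the least depth that attains Theorem 1. The logarithmic factors have not been optimized, and the algorithm has not been tested on data.

## Appendix

### A. Proof of Lemma 1

Let $S=\Pi(H/\lambda)$, and suppose that $S(a,b)>0$ and $S(a',b')>0$. Moving a small equal mass from these entries to $(a,b')$ and $(a',b)$ keeps the matrix in $\mathcal D$. First-order optimality therefore gives

$$S(a,b)\le S(a,b')+S(a',b)+20/\lambda.$$

Multiply by $S(a',b')/n$ and sum over $(a',b')$. All row and column sums equal one, so $S(a,b)\le2/n+20/\lambda\le22/\lambda$. ∎

### B. Proof of Lemma 2

A doubly stochastic matrix has operator norm at most one, so $\sigma_L(S)\ge0$. Expanding the square and using the row and column sums gives

$$\Phi(S)=\|WP\|_{(L)}^2+\|P\|_{(L)}^2-\frac2{nL}\langle WP,SP\rangle,$$

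which is (4). In particular, $\Phi(W)=\sigma_L(W)$.

Partition $G$ according to the nearest codeword in an optimal codebook. Let $B\in\mathcal D$ average within each class. Then $\|B\|_{\rm F}^2\le M$. Class means minimize squared error, so

$$\frac1{nL}\sum_{x',x''}B(x',x'')|p_{x'}-p_{x''}|^2=2\|P-BP\|_{(L)}^2\le2\Delta_L(X;M).\tag{7}$$

Put $S^\circ=WB$. Then $\|S^\circ\|_{\rm F}\le\|B\|_{\rm F}$.

Draw $x$ uniformly, then $x'$ from $W(x,\cdot)$, then $x''$ from $B(x',\cdot)$. The point $x'$ is uniform. Minkowski's inequality applied to $z_x-p_{x''}=(z_x-p_{x'})+(p_{x'}-p_{x''})$ gives (5). ∎

### C. Proof of Lemma 3

Put $\mu=\ell/\rho=\eta V$ and $w=\|W\|_{\max}$. The hypotheses give $\lambda\le n$ and

$$\mu/L\le\eta,\qquad \mu^2/L=\eta\lambda,\qquad \mu^2w/L\le22\cdot2^D\eta.\tag{8}$$

For fixed $f:G\to\mathbb R^d$, the quantity $\langle f,Y-X\rangle$ is a sum of independent centered terms. They are bounded by $2\|f\|_\infty/\rho$, and their total variance is at most $\|f\|_2^2/\rho$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,

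$$|\langle f,Y-X\rangle|\le2\sqrt\mu\,\|f\|_2+2\mu\|f\|_\infty.\tag{9}$$

Apply the same bound with every $y_i$ replaced by $1$. For scalar $f\ge0$, it gives with the same probability

$$\sum_xf(x)|Y(x)|\le2\|f\|_1+3\mu\|f\|_\infty.\tag{10}$$

We use (9) and (10) at most $6n^2$ times, conditioning on $Y$ when we apply them to $Y'$. Let $\mathcal G$ be the event that all these instances hold. Its complement has probability at most $12/n\le12\eta$. Steps 1–3 take place on $\mathcal G$.

*Step 1: Clipping is inactive.* Let $q_x$ be row $x$ of $WP_L(Y)$, viewed as a function on $Q_L$. Apply (10) to $f=W(x,\cdot-u)$ and to $f=\sum_{u\in Q_L}W(x,\cdot-u)$. This gives

$$\|q_x\|_\infty\le2+3\mu w,\qquad\|q_x\|_1\le2L+3\mu.$$

By (10) for $Y'$ and by (8), the unclipped scores satisfy

$$|H(x,x')|\le\frac{2\|q_x\|_1+3\mu\|q_x\|_\infty}L\le4+12\eta+198\cdot2^D\eta\le5.$$

*Step 2: Score errors.* Let $\xi_x=q_x-z_x$, and let $\zeta_{x'}$ be row $x'$ of $P_L(Y'-X)$. Then

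$$L\,H(x,x')=\langle z_x,p_{x'}\rangle+\langle\xi_x,z_x\rangle+\langle p_{x'},\zeta_{x'}\rangle+L\,E(x,x'),$$

where

$$L\,E(x,x')=\langle\xi_x,p_{x'}-z_x\rangle+\langle z_x-p_{x'},\zeta_{x'}\rangle+\langle\xi_x,\zeta_{x'}\rangle.$$

Terms that depend on $x$ alone or on $x'$ alone contribute a constant to $\langle S,H\rangle$ on $\mathcal D$. By (3), the output $S$ therefore minimizes

$$\Phi(S)+\lambda e(S)-\frac2n\langle S,E\rangle.\tag{11}$$

Put $\delta=|z_x-p_{x'}|/\sqrt L$. The first term of $E(x,x')$ equals $\langle f,Y-X\rangle$, where $f$ is a convex combination of translates of $(p_{x'}-z_x)/L$. Thus $\|f\|_2\le\delta/\sqrt L$ and $\|f\|_\infty\le2/L$, even when the translates overlap. By (8) and (9), this term is at most $2\sqrt\eta\,\delta+4\eta$ in absolute value. The second term obeys the same bound.

For the third term, apply (9) to $Y'$ and use $\|\xi_x\|_\infty\le3+3\mu w$. Altogether,

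$$|E(x,x')|\le4\sqrt\eta\,\delta+2\sqrt\mu\,|\xi_x|/L+C\eta.$$

*Step 3: Comparison.* Put $\Xi=\frac{2\sqrt\mu}{nL}\sum_x|\xi_x|$. By the Cauchy–Schwarz inequality, every $S'\in\mathcal D$ satisfies

$$\frac1n|\langle S',E\rangle|\le4\sqrt{\eta\,\Phi(S')}+\Xi+C\eta.$$

Take $S^\circ$ from Lemma 2 with $M=nL/V^2$, so that $\lambda e(S^\circ)\le\eta$. Comparing $S$ with $S^\circ$ in (11) gives

$$\Phi(S)+\lambda e(S)\le\Phi(S^\circ)+8\sqrt\eta\Big(\sqrt{\Phi(S)}+\sqrt{\Phi(S^\circ)}\Big)+4\Xi+C\eta.\tag{12}$$

*Step 4: Expectation.* We always have $\Phi(S)\le4$. Lemma 1 gives $\lambda e(S)\le\lambda\|S\|_{\max}\le22$. Hence the complement of $\mathcal G$ adds at most $C\eta$ to the expectation of the left side of (12).

By (2), the average of $\mathbb E|\xi_x|^2$ over $x$ is at most $Le(W)/\rho\le\mu Le(W)$. Using (8),

$$4\,\mathbb E\Xi\le8\sqrt{\eta\lambda e(W)}\le2^{-D}\lambda e(W)+16\cdot2^D\eta.$$

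Take expectations in (12), and substitute this bound and (5). Jensen's inequality then gives (6). ∎

### D. Proof of Lemma 4

Let $r_j=\|X_j-X\|^2$. The variable $|X_j(\omega)-y|^2-|X(\omega)-y|^2$ has mean $r_j$, absolute value at most $4$, and second moment at most $16r_j$. Let $\hat r_j$ be its empirical mean.

By Bernstein's inequality, with probability at least $1-2Ke^{-s}$, we have $|\hat r_j-r_j|\le r_j/2+Cs/m_0$ for all $j$. On this event, the minimizer of $\hat r_j$ has error at most $3\min_jr_j+4Cs/m_0$. Integrating the tail proves the claim. ∎

### E. Proof of Theorem 1

Consider the run with $V=V_{\rm alg}$. Put $A=A_R(X)$, $\eta=\ell/(\rho V)$ and $\alpha^2=A+\eta$. We claim that

$$\mathbb E\|\hat X_V-X\|^2\le CT^3\alpha^2.\tag{13}$$

The error never exceeds $4$, so we may assume that $\eta\le2^{-D}/210$.

*Hypotheses of Lemma 3.* By Definition 2, $n/R(L_t)\le nL_t/V^2$, so $\Delta_{L_t}(X;nL_t/V^2)\le A$. We also have $\lambda_1=\eta$ and $\lambda_t=2^D\lambda_{t-1}$. The required bound on $\|W_t\|_{\max}$ is therefore immediate for $t=1$, and it follows from Lemma 1 for $t>1$. The batches of layer $t$ are independent of $W_t$.

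*Change of scale.* Write $P_t=P_{L_t}(X)$. For $u\in Q_{L_{t+1}}$,

$$(W_{t+1}P_{t+1})(x+v,u)=(S_tP_t)(x,v+u),\qquad P_{t+1}(x+v,u)=P_t(x,v+u).$$

The points $v+u$ cover $Q_{L_t}$ exactly once. Averaging over $v$ gives

$$\begin{aligned}\mathbb E_v\,\sigma_{L_{t+1}}(W_{t+1})&=\sigma_{L_t}(S_t),\\ \mathbb E_v\|W_{t+1}P_{t+1}-P_{t+1}\|_{(L_{t+1})}^2&=\|S_tP_t-P_t\|_{(L_t)}^2.\end{aligned}\tag{14}$$

Moreover, $e(W_{t+1})=e(S_t)$.

*Telescoping.* Define

$$s_t=\mathbb E\|S_tP_t-W_tP_t\|_{(L_t)}^2,\qquad \bar\sigma_t=\mathbb E\sigma_{L_t}(S_t),\qquad \bar e_t=\lambda_t\mathbb Ee(S_t).$$

Put $\bar\sigma_0=0$, $\bar e_0=2^{-D}\eta$ and $\Gamma=\max_{1\le t\le T}(s_t+\bar\sigma_t)$. By (4), (6), (14) and Jensen's inequality,

$$s_t+\bar\sigma_t+\bar e_t\le\bar\sigma_{t-1}+\bar e_{t-1}+C\alpha\sqrt\Gamma+C\alpha^2.$$

Summing over $t\le\tau$ gives, for every $\tau\le T$,

$$\sum_{t\le\tau}s_t+\bar\sigma_\tau+\bar e_\tau\le CT\alpha\sqrt\Gamma+CT\alpha^2.$$

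The left side is at least $s_\tau+\bar\sigma_\tau$. Maximizing over $\tau$ and solving the quadratic inequality gives $\Gamma\le CT^2\alpha^2$. Consequently,

$$\sum_{t\le T}s_t+\bar e_T\le CT^2\alpha^2.$$

*Bias and variance.* Let $b_t^2=\mathbb E\|S_tP_t-P_t\|_{(L_t)}^2$ and $b_0=0$. By (14) and Minkowski's inequality, $b_t\le b_{t-1}+\sqrt{s_t}$. Hence

$$b_T^2\le T\sum_{t\le T}s_t\le CT^3\alpha^2.$$

Since $\rho\lambda_T=\ell$, equations (2) and (14) give

$$\mathbb E\|W_{T+1}Y-X\|^2\le b_T^2+\bar e_T/\ell.$$

Projection onto the unit ball cannot increase the error, so (13) follows.

Finally, $T\le C\log n$ and $\eta\le C(\log n)^2n/(mV)$. Lemma 4, applied to the at most $J+1$ candidates, completes the proof. ∎

### F. Proof of Theorem 2

**Part (a).** Put $V=V_{\rm stat}=2^{jD}$, $M=n/V$ and $A=A_R(X)$. For $0\le i\le j$, we have $R(2^{iD})\ge V$. By (7), $G$ therefore has a partition into at most $M$ *level-$i$ classes* with the following property. If $a$ is uniform on $G$ and $a'$ is uniform in the class of $a$, then their cubes of side $2^i$ differ by at most $2A$ in mean square per site.

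Choose a uniform representative of each class, independently over classes and levels. Let $r_i(a)$ be the representative of the level-$i$ class of $a$. Tile $G$ by cubes of side $2^j$ at a uniformly random offset.

Write a site as $x=a_j+u_j$, where $a_j$ is the corner of its tile. Expand $u_j$ in binary digits $v_l\in\{0,1\}^D$, and put $u_i=\sum_{l<i}2^lv_l$. Define

$$a_{i-1}=r_i(a_i)+2^{i-1}v_{i-1}\quad(1\le i\le j),\qquad\pi(x)=r_0(a_0).$$

Since $r_i(a_i)+u_i=a_{i-1}+u_{i-1}$,

$$X(x)-X(\pi(x))=\sum_{i=0}^j\big[X(a_i+u_i)-X(r_i(a_i)+u_i)\big].$$

Let $x$ be uniform. By downward induction, $a_i$ is uniform and independent of $u_i$ and $r_i$, and $r_i(a_i)$ is uniform in the class of $a_i$. Each summand thus has mean square at most $2A$. Hence some realization satisfies

$$\|X-X\circ\pi\|^2\le2(j+1)^2A.$$

The fibers of $\pi$ partition $G$ into at most $M$ sets. This partition is determined by three items:

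- the offset of the tiling;
- the class label of each of the $M$ tiles;
- the labels of the $2^D$ subcubes of each representative at levels $1,\dots,j$.

It therefore belongs to a family of at most $nM^{(1+2^Dj)M}$ partitions that does not depend on $X$.

Split the samples into two batches of size $m_0=\lfloor m/2\rfloor$. For each partition in the family, average the first batch's field $Y$ over each part, and project onto the unit ball. By (2), the candidate from the partition above has risk at most $2(j+1)^2A+M/m_0$. Selecting a candidate by Lemma 4 on the second batch proves (a).

**Two codebooks.** Let $g$ be the smallest power of two with $g\ge16D\Lambda$. The assumption on $\Lambda$ gives $(4g)^D\le n^{1/4}$. Let $X$ take values $\pm h$, let $U\in\mathcal L$, and tile $G$ by aligned cubes of volume $g^DU$.

(i) *If $X$ is constant on each tile, then $\Delta_L(X;n/U)\le h^2/(4\Lambda)$ for every $L$.* Use the cubes whose corners lie on the sublattice of spacing $U^{1/D}$. Rounding a corner down to this sublattice moves a given entry to another tile for at most a fraction $D/g$ of the corners. The error is at most $4h^2D/g$.

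(ii) *If $L\le U$ and at most $M$ distinct cubes of volume $L$ occur inside tiles, then $\Delta_L(X;M)\le h^2/(4\Lambda)$.* Use those cubes as codewords. At most a fraction $D/g$ of all cubes cross a tile boundary, so the error is again at most $4h^2D/g$.

**Part (b).** Let $U=2^DV_{\rm stat}$, so that $R(U)<U$. Give independent uniform values $\pm h$ to the $N=n/(g^DU)$ tiles. For $L\ge U$, use (i). For $L<U$, use (ii) with $M=2\le n/R(L)$. This shows that $\Lambda A_R(X)\le h^2/4$.

Take $h^2=\min\{1/4,N/(6m)\}$. Flipping one tile changes the law of the data by Kullback–Leibler divergence

$$\frac mN\,h\log\frac{1+h}{1-h}\le\frac{3mh^2}N\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Since $(a-h)^2+(a+h)^2\ge2h^2$ for all real $a$, every estimator has average squared error at least $h^2/2$ at each site. Taking $\varepsilon=h^2/4$ proves (b). ∎

### G. Proof of Theorem 3

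*Step 1: The distribution.* Put $V=V_{\rm alg}$ and $U=2^DV$, and keep $g$ from Appendix F. Since $V\le R(1)$, the hypothesis gives $V\le n^{1/4}$.

By maximality of $V$, some $L_0\ge U$ satisfies $L_0R(L_0)<U^2$. Let $R_0$ be the smallest element of $\mathcal L$ with $R_0\ge R(L_0)$. Since $U^2/L_0\in\mathcal L$, we have $L_0R_0\le U^2$ and $R_0\le L_0$.

Tile $G$ by $N=n/(g^DL_0)$ *blocks*. Tile each block by $b=L_0/R_0$ *cells* of volume $g^DR_0$. The hypotheses give

$$N\ge\frac n{(4g)^DV^2}\ge\max\Big\{R(1),\frac{R(1)^2}{(4g)^D}\Big\}.$$

Put $r=\lfloor N/R(1)\rfloor\ge1$. Then

$$r^{-2}\le\frac{4(4g)^D}N,\qquad N\sqrt b\ge\frac n{(2g)^DV}.\tag{15}$$

Give each block $i$ an independent uniform type $z_i\in\{1,\dots,r\}$. Draw independent uniform signs $\varphi(z,u)$ for all types $z$ and cell indices $u$. On cell $u$ of block $i$, set $X=h\varphi(z_i,u)$, where $h\le1/2$ is chosen below.

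For $L\ge L_0$, apply (i) to the cells. It uses $n/R_0\le n/R(L)$ codewords. For $L<L_0$, apply (ii) to the blocks. It uses at most $rg^DL_0\le n/R(1)$ codewords. Hence every realization has $\Lambda A_R(X)\le h^2/4$.

*Step 2: Reduction to cumulants.* We reproduce the argument of [14] in the form needed here. Fix a site $x$ and the sampling locations. Write $X_0=X(x)$ and $X_i=X(\omega_i)$. For $B\subseteq\{1,\dots,m\}$, let $X^B=\prod_{i\in B}X_i$, and let $\kappa_B$ be the joint cumulant of $X_0$ and $(X_i)_{i\in B}$.

Since $y_i=\pm1$, an estimate of degree $k$ has the form $f=\sum_{\#A\le k}f_A\,y^A$. Put $\tilde f_B=\sum_{A\supseteq B}f_A\,\mathbb EX^{A\setminus B}$.

Generate $y_i$ as follows. With probability $1/2$, it equals an independent uniform sign $\epsilon_i$. Otherwise it is a sign with conditional mean $2X_i$. Then $\mathbb E[f\mid\epsilon]=\sum_B2^{-\#B}\tilde f_B\,\epsilon^B$, so

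$$\mathbb Ef^2\ge\sum_B4^{-\#B}\tilde f_B^2.$$

The moment–cumulant identity $\mathbb E[X_0X^A]=\sum_{B\subseteq A}\kappa_B\,\mathbb EX^{A\setminus B}$ gives $\mathbb E[fX_0]=\sum_B\kappa_B\tilde f_B$. Completing the square in each $\tilde f_B$ yields

$$\mathbb E(f-X_0)^2\ge h^2-\sum_{1\le\#B\le k}4^{\#B}\kappa_B^2.\tag{16}$$

*Step 3: Size of a cumulant.* Take $B=\{1,\dots,t\}$ and $\tau=t+1$. For $0\le j\le t$, let $(i_j,u_j)$ be the block and the cell index of $X_j$. Let $a$ be the number of distinct blocks among them.

Given the types, a subfamily $(X_j)_{j\in F}$ has zero cumulant unless $\#F$ is even and the pair $(z_{i_j},u_j)$ is constant on $F$. Let $\chi_F$ be the indicator that $z_{i_j}$ is constant on $F$. Let $\gamma_s$ be the $s$-th cumulant of a uniform sign. The law of total cumulance gives

$$\kappa_B=h^\tau\sum_{\mathcal P}\Big(\prod_{F\in\mathcal P}\gamma_{\#F}\Big)\operatorname{cum}(\chi_F:F\in\mathcal P).$$

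Here $\mathcal P$ ranges over the partitions of $\{0,\dots,t\}$ into sets of even size on which $u_j$ is constant.

The last cumulant vanishes by independence unless the sets $\{i_j:j\in F\}$ connect all $a$ blocks. Suppose that they do, and expand the cumulant into products of moments. Each moment equals $r^{-s}$, where $s$ is the number of independent equalities that it imposes on the types. The equalities in one product together connect $a$ blocks. Hence every product is at most $r^{-(a-1)}$.

A set of size $s$ has at most $s^s$ ordered partitions. This bounds $|\gamma_s|$ by $s^s$. It also bounds by $\tau^\tau$ both the number of partitions $\mathcal P$ and the sum of the absolute coefficients in the moment expansion. Therefore

$$|\kappa_B|\le h^\tau\tau^{3\tau}r^{-(a-1)}.$$

Moreover, $\kappa_B=0$ unless $\tau$ is even and $u_0,\dots,u_t$ take at most $\tau/2$ distinct values.

*Step 4: Averaging over locations.* For $j\ge1$, the indices $i_j$ and $u_j$ are independent and uniform. The condition on the $u_j$ requires at least $\tau/2$ of them to repeat an earlier value. This has probability at most $2^\tau(\tau/b)^{\tau/2}$. Revealing the blocks one at a time gives

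$$\mathbb E\,r^{-2(a-1)}\le(r^{-2}+\tau/N)^t.$$

There are at most $m^t$ sets $B$ of size $t$, and $\tau\le2t\le2k$. By (15), the expectation of the sum in (16) is therefore at most

$$h^2\sum_{t=1}^k\Big(\frac{Cg^Dk^{14}h^2m}{N\sqrt b}\Big)^t\le h^2\sum_{t=1}^k\Big(\frac{C_1g^{2D}k^{14}h^2mV}n\Big)^t,$$

where $C_1$ depends only on $D$. Choose

$$h^2=\min\Big\{\frac14,\ \frac n{3C_1g^{2D}k^{14}mV}\Big\}.$$

The bound is then at most $h^2/2$. By (16), every estimator of degree $k$ has average squared error at least $h^2/2$ at each site. Since $g\le32D\Lambda$, taking $\varepsilon=h^2/4$ completes the proof. ∎
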